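# Three-Way Communication over Circular Planar Networks of Two-Way Channels: Exact Capacity via Network Transformation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three users exchange six unicast messages through any number of relays. The links are mutually non-interfering full-duplex Gaussian two-way channels, each with equal capacity in both directions. We determine the capacity region exactly when the network is circular planar, meaning that it can be drawn without crossings in a disk with the users on the boundary. The region is described by six cut-set bounds and six genie-aided bounds. It equals the capacity region of a triangle in parallel with a symmetric star, and in general neither shape suffices alone. For achievability, the network is transformed into an arrangement of curves, on which a binary convolutional code allows the users to neutralize all interference. The code attains the minimum three-way cut, which routing cannot always do. As a consequence, the supremum of the gain of coding over routing, over all three-user networks of such links, planar or not, is exactly $12/11$.

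## I. Introduction

Full-duplex devices make it natural to build networks from two-way links. The basic element is the Gaussian two-way channel (TWC), which behaves as two independent point-to-point channels [2]. In a device-to-device network, a few active users may be connected by many such links, with idle devices serving as relays. Networks of TWCs were studied by Kramer and Savari [3].

Chaaban, Maier, Sezgin and Mathar [1] considered three users with a message in each direction. They showed that a reciprocal wireless triangle has, within a constant gap, the capacity region of a wireless star. This region is described by cut-set bounds on two rates and genie-aided bounds on three rates. They asked whether this $\Delta$–Y transformation extends to more users.

Circuit theory suggests a different question, in which the three users are kept and relays are added. Every resistor network with three terminals reduces to a single triangle. For circular planar networks, the reduction uses local moves such as $\Delta$–Y [4]. *Does a circular planar network of TWCs with three users also reduce to a fixed small network, and do the two kinds of bounds in [1] remain tight?*

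There are two reasons for doubt. First, the genie-aided bound becomes the generalized network sharing bound [5] of a two-unicast-Z problem. In directed acyclic networks, that bound is known to be tight for rates $(1,1)$ [6], and for rates $(N,1)$ in certain classes [7], but it is not tight in general [8]. Second, its value here is the minimum three-way cut [9]. Routing attains only the linear relaxation of this cut due to Călinescu, Karloff and Rabani [10]. The ratio between the two approaches $12/11$, even on circular planar graphs [11], [12].

We show that both answers are nevertheless positive when the links do not interfere with each other and have equal capacities in both directions. The reduced network is a triangle and a star in parallel, and the equivalence has no gap. The proof has three parts:

- an outer bound that depends on four cut values,
- a transformation of the network into three families of curves that satisfy a covering condition, and
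- a code that uses this condition to reverse a cyclic flow of information.

The code is written in the algebraic framework of [13] and uses interference neutralization, as in [1], [14]. Our full-duplex model differs from the undirected model, where the two directions share one capacity and where coding gains were found only recently [15].

Section II gives the model and Section III states the results. Sections IV and V prove the converse and achievability. Section VI treats special cases, and Section VII concludes.

## II. Notation and System Model

### A. Notation

We write $\mathbf 1_i$ for the $i$-th unit vector, $\mathbf 1$ for the all-one vector, and $x^+=\max\{x,0\}$. When $i,j,k$ denote users, they are distinct. User indices are taken modulo 3.

### B. System Model: Network of TWCs

The network is a finite undirected multigraph $G$. Nodes $1,2,3$ are users and all other nodes are relays. Each link $e$ consists of two Gaussian channels in opposite directions. Each has its own power constraint, independent noise, and capacity $c_e=\frac12\log(1+\Gamma_e)$. By adding links of capacity zero, we may assume that $G$ is connected.

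User $i$ has an independent uniform message $w_{ji}$ of rate $R_{ji}$ for user $j$. A node's transmit signals may depend on its messages and on everything it has received earlier. The capacity region $\mathcal C$ is the closure of the set of rate tuples $\mathbf R$ achievable with vanishing error probability. The region achieved by fractional routing is denoted $\mathcal R$.

Let $C_i$ be the least total capacity of links whose removal separates user $i$ from the other two users. Let $C_0$ be the least total capacity of links whose removal separates all three users. The relaxation of [10] is
$$C_0^*=\min_\zeta\sum_{e=uv}c_e\|\zeta(u)-\zeta(v)\|_\infty ,$$
where $\zeta$ maps nodes to probability vectors in $\mathbb R^3$ and $\zeta(i)=\mathbf 1_i$. For such differences, the norm equals half the $\ell_1$ norm.

We call $G$ *circular planar* if it can be drawn in a disk without crossings, touching the boundary exactly at the three users.

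### C. System Model: $\Delta\|$Y Network

Define
$$\delta_i=C_j+C_k-C_0,\qquad t=C_0-\tfrac12(C_1+C_2+C_3).\tag{1}$$
Isolating two users separates all three, so $\delta_i\ge0$. Each part of a three-way partition isolates one user, so $t\ge0$.

The $\Delta\|$Y network of $G$ has a link of capacity $\delta_i$ between users $j$ and $k$. It also has one relay, joined to each user by a link of capacity $2t$. Direct evaluation shows that it has the same $C_0,C_1,C_2,C_3$ as $G$, and that its relaxation has value $\sum_i\delta_i+4t=C_0$.

## III. Summary of the Main Results

Let $\mathcal P(x)$ be the set of nonnegative tuples that satisfy, for all distinct $i,j,k$,
$$R_{ji}+R_{ki}\le C_i,\qquad R_{ij}+R_{ik}\le C_i,\tag{2}$$
$$R_{ji}+R_{ki}+R_{kj}\le x.\tag{3}$$

**Theorem 1.** *Every circular planar network of the kind defined in Section II has $\mathcal C=\mathcal P(C_0)$. This is also the capacity region of its $\Delta\|$Y network. It is achieved by channel coding on each link, routing, time-sharing, and binary linear convolutional network coding.*

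**Theorem 2.** *Every network of the kind defined in Section II, planar or not, satisfies*
$$\tfrac{11}{12}\mathcal P(C_0)\subseteq\mathcal R\subseteq\mathcal C\subseteq\mathcal P(C_0).$$
*The smallest $\kappa$ such that $\mathcal C\subseteq\kappa\mathcal R$ for all these networks is $12/11$.*

The inclusions in Theorem 2 follow by combining known techniques. Its last statement relies on Theorem 1.

## IV. Capacity Outer Bound

Both kinds of bounds use an observer who sees the outputs of a set $\mathcal O$ of link directions. The observer also knows the noise on all other link directions, and all messages outside a set $\mathcal M$. Suppose that it can decode $\mathcal M$. Fano's inequality and the Gaussian entropy bound then give, for block length $N$,
$$N\Big(\sum_{\mathcal M}R_{ji}-\varepsilon_N\Big)\le\sum_{\tau=1}^N\sum_{e\in\mathcal O}\big[h(Y_e(\tau))-h(Z_e(\tau))\big]\le N\sum_{e\in\mathcal O}c_e,$$
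where $Y_e$ and $Z_e$ are the output and the noise, and $\varepsilon_N\to0$.

### A. Cut-set Bounds

Let $\mathcal O$ contain one direction of a minimum cut isolating user $i$. Let $\mathcal M$ contain the two messages that cross the cut in this direction. The observer can simulate every node on the receiving side. This gives (2), as in [3].

### B. Genie-aided Bounds

The following argument is that of [1], [5]. Take a partition $(V_1,V_2,V_3)$ of value $C_0$, with each user in its own part. Let $\mathcal O$ contain the directions from $V_i$ to $V_j\cup V_k$ and from $V_j$ to $V_k$. Let $\mathcal M=\{w_{ji},w_{ki},w_{kj}\}$.

The observer first simulates $V_k$ and decodes $w_{ki}$ and $w_{kj}$. It now knows both messages of user $j$ and every signal entering $V_j$. It can therefore simulate $V_j$ and decode $w_{ji}$. We obtain the following.

**Lemma 1.** *Every network satisfies $\mathcal C\subseteq\mathcal P(C_0)$.*

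## V. An Achievable Rate Region

We begin with routing. The next lemma is a three-terminal instance of the multiflow duality of Hirai and Koichi [16]. Appendix A gives a direct proof.

**Lemma 2.** *Every network satisfies $\mathcal R=\mathcal P(C_0^*)$.*

By Lemmas 1 and 2, the $\Delta\|$Y network has capacity region $\mathcal P(C_0)$, and routing achieves it. It remains to achieve this region in $G$.

### A. Case $t=0$

For every admissible $\zeta$, thresholding coordinate $i$ gives $\sum_ec_e|\zeta_i(u)-\zeta_i(v)|\ge C_i$. Hence $C_0^*\ge\frac12\sum_iC_i=C_0$, and routing suffices.

### B. General Case $t>0$

Let $G$ be circular planar. We may assume rational capacities, since rounding them down within a factor $1-\varepsilon$ shrinks $\mathcal P(C_0)$ by at most that factor. Grouping channel uses then lets us multiply all capacities by any integer. Channel coding turns each link into parallel two-way bit pipes, which we call *unit links*.

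#### 1) Transforming the Network into an Arrangement

Let
$$\Lambda=\{m\in\{0,\dots,t\}^3:\ m_1+m_2+m_3\ge t\}.\tag{4}$$
A *drawing* is a finite system of simple curves in the disk, colored $1,2,3$, with the following properties.

- Each curve is closed or has both ends on the boundary. Curves meet only in finitely many transversal crossings of two different colors.
- Each region has a label $m\in\Lambda$. Crossing a curve of color $i$ changes the label by $\pm\mathbf 1_i$.
- The boundary arc opposite user $i$ has label $t\mathbf 1_i$. Each user occupies a short boundary interval. Along it, the label passes between the two neighboring values by first raising one coordinate from $0$ to $t$ and then lowering the other from $t$ to $0$.

An *arrangement* is a drawing with no closed curves in which any two curves of different colors cross exactly once. It has $t$ curves between each pair of users. The inequality in (4) is the covering condition mentioned in the introduction.

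**Lemma 3.** *After scaling, $G$ contains $\delta_i$ paths between users $j$ and $k$, for each $i$, together with an arrangement. The crossings of the arrangement lie at nodes, its curves follow links, and no unit link is used twice.*

The proof is in Appendix B. The number of paths and curves is the one given by the Lovász–Cherkassky theorem [17]. What we need in addition is (4), which gives the following.

**Lemma 4.** *Regard the curves of an arrangement as one-way bit pipes directed $1\to3$, $3\to2$ and $2\to1$, with a node at each crossing. Then $R_{21}=R_{32}=R_{13}=t$ is achievable.*

Thus the arrangement can carry a cyclic flow at full rate against the direction of its pipes. The next three parts prove this.

#### 2) Neutralizing Interference at the Users

We use linear filters over $\mathbb F_2(D)$, where $D$ is a unit delay. A filter is *strictly causal* if it is a power series with zero constant term. All limits are $D$-adic, so $D^N\to0$ as $N\to\infty$. Strict causality is an open condition in this topology.

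Let $x_i$ and $y_i$ be the vectors of $t$ streams sent and received by user $i$. Causal linear coding at the crossings gives $y_j=\sum_{i=1}^3H_{ji}x_i$. Suppose that, for each cyclic shift $(i,j,k)$ of $(1,2,3)$,
$$H_{ji}\text{ is invertible, and }\ \Phi_j=H_{kj}^{-1}H_{ki}H_{ji}^{-1}\ \text{ is strictly causal.}\tag{5}$$
User $j$ removes its own contribution to obtain $\tilde y_j=y_j+H_{jj}x_j$. It sends $x_j=a_j+\Phi_j\tilde y_j$, where $a_j$ is its data. Then
$$\tilde y_k=H_{kj}x_j+H_{ki}x_i=H_{kj}a_j+H_{kj}\Phi_jH_{jk}x_k .$$
User $k$ knows $x_k$, so it recovers $a_j$ with a fixed finite delay. It therefore suffices to construct a code that satisfies (5).

#### 3) Structure of the Code

Let $A_k$, $B_j$ and $S_l$ be the curves bounding $K_k=\{m_3\ge k\}$, $\{m_1\ge j\}$ and $\{m_2\ge l\}$. They run $2\to1$, $3\to2$ and $1\to3$, respectively. The boundary labels determine the following orders.

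- $S_l$ meets $B_1,\dots,B_t$ in this order, and leaves $K_k$ at $A_k$.
- $B_j$ meets $S_t,\dots,S_1$ in this order, and enters $K_k$ at $A_k$.
- $A_k$ meets $S_1,\dots,S_t$ in this order, and leaves $\{m_1\ge j\}$ at $B_j$.

The code has $t$ layers. Fix a layer $k$ and put $n=t-k+1$. For $1\le i\le n$, let $v_i=B_i\cap S_{n+1-i}$, and call $A_k\cap S_{n+1-i}$ *tap $i$*. The curve $A_k$ passes taps $n,\dots,1$ in this order. We claim that
$$v_i\in K_k,\qquad\text{and }A_k\text{ passes tap }i\text{ before it meets }B_i.\tag{6}$$
One region at $v_i$ has $(m_1,m_2)=(i-1,n-i)$, so (4) gives $m_3\ge k$ there. One region at tap $i$ has $(m_2,m_3)=(n-i,k-1)$, so (4) gives $m_1\ge i$ there. This proves (6). If $\nu_j$ is the number of taps after $A_k\cap B_j$, it follows that $\nu_j\le j-1$ for $j\le n$.

Layer $k$ performs the following operations:
$$\begin{aligned}
&\text{at }v_i: && S_{\rm out}=B_{\rm in}+\alpha_iS_{\rm in}, && B_{\rm out}=S_{\rm in}+\beta_iB_{\rm in},\\
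&\text{at tap }i: && S_{\rm out}=S_{\rm in}+p_iA_{\rm in}, && A_{\rm out}=\rho S_{\rm in}+\sigma A_{\rm in},\\
&\text{at }A_k\cap B_j,\ j\le t:\ && B_{\rm out}=B_{\rm in}, && A_{\rm out}=A_{\rm in}+r_jB_{\rm in}.
\end{aligned}$$
Each layer has its own coefficients, all strictly causal. At crossings that belong to no layer, both signals pass straight through.

The delay-free connections contain no cycle, so the inputs determine all signals causally. One time step takes a bounded number of hops and uses each pipe once. Interleaving copies of the code keeps every pipe busy.

Modulo $D$, the input of $S_n$ turns at every crossing of an $S$ curve with a $B$ curve. It follows a *zigzag* $Z_k$ through $v_1,\dots,v_n$ to the end of $B_n$. Denote the input and output of $Z_k$ by $x_{1,k}$ and $y_{2,k}$, and those of $A_k$ by $x_{2,k}$ and $y_{1,k}$. Then $H_{21}\equiv I\pmod D$, so $H_{21}^{-1}$ is causal.

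Now consider $K_k$, together with $A_k$, as a separate system. The signals $e=(e_1,\dots,e_t)$ that enter it on $B_1,\dots,B_t$ are treated as inputs. We call layer $k$ *balanced* if two conditions hold.

**(B1)** If $x_{1,k}=1$, $x_{2,k}=D$ and all other inputs vanish, then every signal leaving $K_k$ on an $S$ curve vanishes. In this test, the signal arriving along $A_k$ at each tap is nonzero.

**(B2)** For a fixed nonzero strictly causal $\eta_k$, the sum $y_{2,k}+\eta_ky_{1,k}$ does not depend on $e$.

These conditions determine $p$ and $r$. In the test (B1), no signal reaches $S_l$ for $l>n$. At tap $i$ we need $p_i=S_{\rm in}/A_{\rm in}$. In (B2), the coefficient of $e_j$ is $\eta_k\sigma^{\nu_j}r_j$ plus a remainder. Neither these ratios nor these remainders involve the $p$ and $r$ of layers $1,\dots,k$. Provided the denominators are nonzero, the layers can thus be balanced in decreasing order of $k$ by rational formulas.

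Suppose that all layers are balanced. Extending the signals of (B1) by zero outside $K_k$ gives $H_{31}=DH_{32}$. Condition (B2) gives $H_{23}=\operatorname{diag}(\eta_k)H_{13}$. If $H_{32}$ and $H_{13}$ are invertible, then
$$\Phi_2=DH_{21}^{-1},\qquad \Phi_1=H_{21}^{-1}\operatorname{diag}(\eta_k)\tag{7}$$
are strictly causal. It remains to obtain these two inverses and to control $\Phi_3$.

#### 4) Choosing the Coefficients

We add the layers one at a time, each with much longer delays than those before it. Let $\mathcal N_k$ be the network without the curves $A_{k'}$ and the zigzags $Z_{k'}$ for $k'>k$. Each of the $t-k$ crossings $v_i$ of layer $k+1$ becomes a *port*. The port has an output $u_i=B_{\rm in}$ and an input $d_i$, and it sends $S_{\rm out}=u_i+d_i$.

A *solution* is an assignment of signals that obeys all operations and has $x_1=0$. The solutions of $\mathcal N_k$ form a space of dimension $2t$, with free inputs $(x_2,d,x_3)$. We prove by induction that the coefficients can be chosen with the following properties.

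**(I1)** All layers of $\mathcal N_k$ are balanced. All coefficients are strictly causal, and all $\alpha_i,\beta_i,\sigma$ are nonzero.

**(I2)** The map from solutions to $(x_2,d,y_1,u)$ is bijective.

**(I3)** There is an invertible lower triangular matrix $L$ with the following property. On the $t$-dimensional space $\mathcal B$ of solutions with $y_1=0$ and $u=Ld$, the map to $y_3$ is bijective, and $x_3=Fy_3$ with $F$ strictly causal.

For $k=0$ we have $u=x_3$ and $y_3=u+d$, up to the order of coordinates. So $L=DI$ works.

Assume that the properties hold for $\mathcal N_{k-1}$, whose $n$ ports have signals $d,u$. In this network, $K_k$ contains only $B$ and $S$ curves. Let $s$ be the vector of signals arriving at the positions of the taps of layer $k$, and let $\bar e=(e_1,\dots,e_n)$. Then
$$s=Td+Qe,\qquad u=Ud+V\bar e.\tag{8}$$
Along any route inside $K_k$, the index of the $B$ curve can only increase and that of the $S$ curve can only decrease. Hence $T$ and $V$ are lower triangular, and $U$ is strictly lower triangular. The diagonal entries of $T$ and $V$ are products of earlier $\alpha$'s and $\beta$'s, so both matrices are invertible.

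Attach layer $k$, and let $d',u'$ be the signals at the $n-1$ new ports. If $z_i$ is the signal arriving at $v_i$ along $Z_k$, then
$$d_i=\alpha_iz_i,\qquad u'_i=z_i+\beta_iu_i,\qquad z_{i+1}=u_i'+d_i',\tag{9}$$
with $z_1=x_{1,k}$ and $y_{2,k}=z_n+\beta_nu_n$.

Put $g=Td$. The part of the signal on $A_k$ that is due to $x_{2,k}$ and $g$ satisfies
$$\lambda_n=x_{2,k},\qquad\lambda_{i-1}=\rho g_i+\sigma\lambda_i,$$
where $\lambda_i$ is its value on arrival at tap $i$. Adding the part due to $e$, the signal $\omega_i$ written at tap $i$ and the output of $A_k$ are
$$\omega_i=p_i\lambda_i+(We)_i,\qquad y_{1,k}=\lambda_0+\sum_j\gamma_je_j.\tag{10}$$
The matrix $W$ tends to zero with the coefficients of layer $k$.

Through $Q$, the signal $e_j$ reaches only taps in $\{m_1\ge j\}$, and these precede $A_k\cap B_j$. Therefore
$$\gamma_j=\sigma^{\nu_j}(r_j+\rho\,q_j(\sigma))\tag{11}$$
for fixed polynomials $q_j$.

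*Step 1: Property (I1).* The matrix $E=V^{-1}(L+U)T^{-1}$ is invertible and lower triangular. Define a column vector $g^*$ and a row vector $\gamma^*$ of length $n$, and set
$$g_i^*=D\rho^{2(n-i)+1},\quad \alpha=T^{-1}g^*,\qquad \gamma_j^*=\frac{\sigma^j}{\rho E_{jj}},\quad\beta=\eta\,\gamma^*V^{-1},$$
where $\eta=\eta_k$. Balance layer $k$, and then rebalance layers $k-1,\dots,1$. Rebalancing does not change (8).

Below, an arrow denotes the iterated limit in which $\eta\to0$ first, then $\sigma\to0$, then $\rho\to0$. We will use finitely many conditions. They all hold if we choose a sufficiently small nonzero $\rho$, then $\sigma$, then $\eta$.

Triangularity gives
$$\alpha_i=g_i^*\big(T_{ii}^{-1}+O(\rho^2)\big),\qquad\beta_i=\eta\gamma_i^*\big(V_{ii}^{-1}+O(\sigma)\big).$$
These are nonzero and tend to zero.

In the test (B1), setting $\eta=\sigma=0$ gives $z=\mathbf 1$, $g=g^*$ and $\lambda_i=D\rho^{2(n-i)}\ne0$. Hence $p_i=g_i/\lambda_i$ is well defined, and $p_i/\rho\to1$.

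When $e$ is the only input, (8) and (9) give $y_{2,k}=\eta\gamma^*\bar e+O(\eta^2)$ and $\lambda_0=O(\eta)$. Both depend on $\bar e$ alone. So (B2) requires
$$\gamma_j=\gamma_j^*+O(\eta)\quad(j\le n),\qquad\gamma_j=0\quad(j>n).\tag{12}$$
Since $\nu_j\le j-1$ for $j\le n$, equation (11) gives $r_j\to0$ for all $j$.

All coefficients of layer $k$ thus tend to zero. By (I1) for $\mathcal N_{k-1}$, the balancing formulas of the earlier layers are continuous at this point. The rebalanced network $\mathcal N'_{k-1}$ therefore tends to $\mathcal N_{k-1}$, and (I1) follows.

*Step 2: Describing the solutions.* Property (I2) is open, so it holds for $\mathcal N'_{k-1}$. By (8), the solutions of that network have coordinates
$$(x_2^-,\ \xi,\ y_1^-,\ \bar e).$$
Here the minus sign selects the first $k-1$ streams, and $\xi$ is $T$ times the port input. The full vector $e$ is a linear function of these coordinates, with convergent coefficients. In the limit, the old space $\mathcal B$ is given by $y_1^-=0$ and $\bar e=E\xi$.

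Outside $K_k$, writing $\omega$ at the taps has the same effect as adding $T^{-1}\omega$ to the port input. A solution of $\mathcal N_k$ is therefore specified by the coordinates above, a value of $x_{2,k}$, and a vector $g$ with $g_1=0$, subject to
$$\xi_i=g_i+p_i\lambda_i+(We)_i,\qquad1\le i\le n.\tag{13}$$
The signals $z,u',d'$ are then read from (8) and (9). Since $W\to0$, equation (13) determines $\xi$ uniquely from the other data.

*Step 3: Property (I2).* Suppose that $x_2,d',y_1,u'$ all vanish. By (9), $z=0$, $g=0$, and $u_i=0$ for $i<n$. By (8), $e_j=0$ for $j<n$. Equations (10) and (12) then give $\gamma_ne_n=0$, so $\bar e=0$. Finally, (13) gives $\xi=0$. The map in (I2) is injective, and hence bijective by dimension.

*Step 4: Property (I3).* We construct $t$ solutions, all with $y_1^-=0$.

For each $h<k$, take $x_2^-=\mathbf 1_h$, $x_{2,k}=0$, $g=0$ and $\bar e=0$. Then $y_{1,k}=0$ and $u'=d'=0$. By (13), $\xi\to0$.

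For each $i\le n$, take $x_2^-=0$. Choose $x_{2,k}$ and $g$ so that
$$\lambda_i=1/p_i,\qquad g_h=p_h\lambda_h\ \ (h>i),\qquad g_h=0\ \ (h\le i).$$
This is possible because $\rho p_h+\sigma\ne0$. Take $e_j=0$ for $j<i$, and $e_j=E_{ji}$ for $i<j\le n$. Choose $e_i$ to make $y_{1,k}=0$. Since $\lambda_0=\sigma^i/p_i$, equation (12) gives
$$e_i=\gamma_i^{-1}\Big(\frac{\sigma^i}{p_i}+\sum_{i<j\le n}\gamma_jE_{ji}\Big)\to E_{ii}.$$
By (13), $\xi\to\mathbf 1_i$.

In the coordinates of Step 2, these $t$ solutions tend to a basis of the old space $\mathcal B$. Their outputs $y_3$ are therefore independent. The matrix that maps these outputs to the corresponding $x_3$ tends to the old $F$, so it is strictly causal.

It remains to examine the new ports. In solution $i$, equations (8) and (9) give $u_h'=d_h'=0$ for $h<i$. For $i=n$, this covers all ports. For $i<n$, we have
$$u_i'=\beta_iV_{ii}e_i\ne0,\qquad d_i'=z_{i+1}+u_i'\ne0.$$
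The second inequality holds because, as $\eta\to0$, the term $u'_i$ vanishes while $z_{i+1}=g_{i+1}/(T_{i+1,i+1}\alpha_{i+1})$ has a nonzero limit.

The vectors $u'$ of solutions $1,\dots,n-1$ thus form an invertible lower triangular matrix, and so do the vectors $d'$. Let $L'$ be the first matrix times the inverse of the second. All $t$ solutions satisfy $y_1=0$ and $u'=L'd'$, so they form a basis of the new space $\mathcal B$. This completes the induction.

At $k=t$ there are no ports. Property (I2) says that $H_{13}$ is invertible. On $\mathcal B$ we have
$$x_3=H_{13}^{-1}H_{12}x_2=Fy_3,\qquad H_{32}x_2=(I+H_{33}F)y_3 .$$
Hence $H_{32}$ is invertible, and $\Phi_3=F(I+H_{33}F)^{-1}$ is strictly causal. Together with (7), this proves (5) and Lemma 4. ∎

#### 5) Achievable Rate Region

Each curve in Lemma 3 is available in both directions. We use the directions $1\to2$, $2\to3$, $3\to1$ for plain forwarding, and apply Lemma 4 to the other directions. This gives the following.

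**Proposition 1.** *A circular planar network can simultaneously emulate the triangle with capacities $\delta_1,\delta_2,\delta_3$ and a directed cycle of capacity $2t$ through the users. By symmetry, the cycle may have either orientation.*

Every $\mathbf R\in\mathcal P(C_0)$ can be routed in the $\Delta\|$Y network. The traffic through its relay is a matrix with zero diagonal whose row and column sums are at most $2t$. By the integrality of the bipartite matching polytope, this matrix is $2t$ times a convex combination of partial permutation matrices with zero diagonal.

Each such partial permutation is either part of a directed cycle through the users or an exchange between two users. A directed cycle also supports an exchange, with the third user forwarding. Time-sharing between the two orientations therefore replaces the relay. This proves Theorem 1. ∎

### C. Necessity of Network Coding

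Karger, Klein, Stein, Thorup and Young [11, Secs. 4–5] proved that $C_0\le\frac{12}{11}C_0^*$ for every graph. For every positive integer $N$, they also constructed a graph with $C_0\ge12N$ and $C_0^*\le11N+1$. It is a weighted triangular mesh with the terminals at its corners, so it is circular planar. The ratio $12/11$ was found independently in [12].

The first of these results and Lemmas 1 and 2 give the inclusions of Theorem 2. In the $\Delta\|$Y network, the rates
$$R_{21}=\delta_3+2t,\qquad R_{32}=\delta_1+2t,\qquad R_{31}=\delta_2\tag{14}$$
are routable and have sum $C_0$. By Theorem 1, the meshes of [11] achieve this sum, which is at least $12N$. By Lemma 2, routing achieves at most $11N+1$. Letting $N\to\infty$ proves Theorem 2. ∎

## VI. Special Cases

### A. Triangles and Stars

Each bound in (2) and (3) is attained in the $\Delta\|$Y network. The capacity region of a circular planar network therefore determines its four cut values.

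A triangle has $t=0$. Conversely, $t=0$ removes the relay from the $\Delta\|$Y network. So a circular planar network has the capacity region of a triangle exactly when $t=0$.

A star has $C_0=\min_{j\ne k}(C_j+C_k)$. Conversely, when this equality holds, the star with arms $C_1,C_2,C_3$ has the same four cut values. So a circular planar network has the capacity region of a star exactly when $\min_i\delta_i=0$. If $t$ and all $\delta_i$ are positive, both shapes are needed.

### B. A Network with Three Relays

Place one relay between each pair of users, joined to both by links of capacity 2. Join the relays pairwise by links of capacity 1. Then $C_1=C_2=C_3=4$ and $C_0=8$, so the network is equivalent to a star with arms of capacity 4. In particular, $R_{21}=R_{32}=R_{13}=4$ is achievable.

Mapping each relay to the midpoint of its two users gives $C_0^*\le15/2$. Routing therefore supports a common rate of at most $15/4$ for these three messages.

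### C. Two Unicast Sessions

With only the messages $w_{21}$ and $w_{32}$, we obtain a two-unicast-Z problem in which one receiver is also the other sender. For circular planar networks, its capacity region is
$$R_{21}\le\min\{C_1,C_2\},\qquad R_{32}\le\min\{C_2,C_3\},\qquad R_{21}+R_{32}\le C_0.$$
If $w_{31}$ is added, (14) shows that the largest total rate equals the minimum three-way cut.

## VII. Conclusion

For three users in a circular planar network of non-interfering symmetric TWCs, the capacity region depends on only four cut values. The two kinds of bounds in [1] are exactly tight, and the network reduces to a triangle in parallel with a star. Network coding closes the whole gap between the three-way cut and its linear relaxation.

Planarity of $G$ was used only in Lemma 3. For other topologies, Theorem 2 determines the region within a factor $12/11$, and we do not know whether the outer bound is tight. The delays in our code grow with each layer, and we have not tried to minimize them.

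## Appendix A: The Routing Region

### A. Upper Bound

Routing satisfies (2) by Lemma 1. Given an admissible $\zeta$, assign to the direction from $u$ to $v$ the length $\max\{0,\Delta_k,\Delta_j+\Delta_k\}$, where $\Delta=\zeta(v)-\zeta(u)$. Every path $i\to j$, $j\to k$ or $i\to k$ has length at least 1. The two directions of a link have total length $\|\Delta\|_\infty$. Hence routing satisfies (3) with $x=C_0^*$.

### B. Lower Bound

Let $\mathbf R\in\mathcal P(C_0^*)$. By linear programming duality, it suffices to show that
$$\sum_{i\ne j}d(i,j)R_{ji}\le\sum_{e=uv}c_e\big(\tau(u,v)+\tau(v,u)\big)\tag{15}$$
for all nonnegative lengths $\tau$, where $d$ is the induced directed distance.

Put $f_i=d(i,i+1)$ and $b_i=d(i+1,i)$. By symmetry, assume $\theta=\sum f_i-\sum b_i\ge0$. The triangle inequality gives $s_i=b_i+b_{i-1}-f_{i+1}\ge0$. We show that $\sum s_iC_i+\theta C_0^*$ lies between the two sides of (15).

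*The left side.* The definitions give
$$f_i+b_i=\theta+s_i+s_{i+1},\qquad f_{i-1}+f_i=\theta+s_i+b_{i+1},\qquad\sum b_i=\theta+\sum s_i .$$
In particular, $\sum f_i\ge2\theta$. It follows that $(\theta-f_i)^+\le b_i$ and $\sum(\theta-f_i)^+\le\theta\le\sum b_i$. We can thus choose $\theta_i\in[(\theta-f_i)^+,b_i]$ with sum $\theta$.

Apply, with weight $\theta_i$, the bound (3) for the sessions $i+1\to i+2$, $i+2\to i$ and $i+1\to i$. The remaining weights are $f_i-\theta+\theta_i$ and $b_i-\theta_i$. They are nonnegative and have equal sums in the two orientations. The remaining weight of session $i\to j$ can therefore be written as $a_i+a_j'$.

Substitution gives $a_i+a_i'=s_i\ge0$. After shifting $a$ and $a'$ oppositely so that $\min a_i=0$, all these numbers are nonnegative. Applying (2) with these weights bounds the left side of (15) by $\sum s_iC_i+\theta C_0^*$.

*The right side.* Define
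$$\pi_i(v)=d(i,v)-d(i+1,v)+f_{i+1}-b_{i-1}.$$
Then $\sum_i\pi_i(v)=\theta$, and $\|\pi(u)-\pi(v)\|_\infty\le\tau(u,v)+\tau(v,u)$ on every link. At user $i$, we have $(\pi_{i-1},\pi_i,\pi_{i+1})=(\theta+s_i,-s_i,0)$.

Map the plane $\sum\pi_i=\theta$ to pairs $(\chi,\zeta)$ as follows. On the triangle $\pi\ge0$, let $\chi=0$ and $\zeta=\pi$. On the sector $\pi_i\le0\le\pi_{i+1}$, put $x=\pi_{i-1}$ and $\bar x=\min\{x^+,\theta\}$, and let
$$\chi=(x-\theta)^+\mathbf 1_i+(-x)^+\mathbf 1_{i-1},\qquad\zeta=\bar x\mathbf 1_{i-1}+(\theta-\bar x)\mathbf 1_{i+1}.$$
These four convex pieces cover the plane, and the definitions agree where they overlap. On each piece, and hence everywhere, differences satisfy $\|\Delta\chi\|_1+\|\Delta\zeta\|_\infty\le\|\Delta\pi\|_\infty$.

User $i$ is mapped to $(s_i\mathbf 1_i,\theta\mathbf 1_{i-1})$. When we sum over links with weights $c_e$, coordinate $\chi_i$ contributes at least $s_iC_i$, and $\zeta$ contributes at least $\theta C_0^*$. This proves (15) and Lemma 2. ∎

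## Appendix B: Decomposition of a Circular Planar Network

### A. Distances in the Dual Graph

Consider the dual graph on the faces inside the disk, with edge lengths $c_e$. Let $F_i$ be the face along the boundary arc opposite user $i$, and let $\phi_i(f)$ be the distance from face $f$ to $F_i$. Planar duality gives $\phi_j(F_k)=C_i$. Also, as in [9], [11], three dual paths from one face to $F_1,F_2,F_3$ form a three-way cut. Thus
$$\phi_j(F_k)\ge C_i,\qquad\phi_1(f)+\phi_2(f)+\phi_3(f)\ge C_0\ \text{ for all }f.\tag{16}$$

Decrease the capacities so as to minimize their sum subject to (16). This is a rational linear program, so we can scale the original and the new capacities to even integers. The equalities $\phi_j(F_k)=C_i$ persist. By minimality, every dual edge of positive length lies on a shortest path that occurs in a tight constraint of (16).

Delete the links of capacity zero. The faces $F_i$ remain distinct, since $C_i\ge2t>0$. Split the other links into parallel unit links, which subdivides the dual edges. Each $\phi_i$ is concave along a subdivided edge, so (16) also holds at the new faces. The dual graph is now bipartite, and each $\phi_i$ changes by $\pm1$ along every edge.

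Define nonnegative integers
$$n_i(f)=\tfrac12\big(\phi_j(f)+\phi_k(f)-C_i\big).$$
Then $\sum_in_i(f)\ge t$ and $n(F_i)=(\delta_i+t)\mathbf 1_i$. Along an edge, $n$ changes by some $\pm\mathbf 1_i$ or by $\pm\mathbf 1$. Along a shortest path toward $F_i$, the only possible changes are
$$\mathbf 1_i,\quad-\mathbf 1_j,\quad-\mathbf 1_k,\quad-\mathbf 1.\tag{17}$$
A change of $\pm\mathbf 1$ would put three curves on one unit link. We now remove such changes.

### B. Correcting the Labels

An *island of type $i$* is a connected component of a set $\{n_i\ge\ell\}$, with $\ell\ge1$, that does not contain $F_i$. Let $h_i(f)$ be the number of levels $\ell$ at which $f$ lies in such an island. These are the highest $h_i(f)$ levels up to $n_i(f)$.

**Claim 1.** *If $f$ and $f'$ are adjacent and $n(f)=n(f')+\mathbf 1$, then $h_i(f)>0$ for some $i$.*

Otherwise, for each $i$, there is a dual path from $f$ to $F_i$ on which $n_i\ge n_i(f)$. By (17), it is disjoint from the shortest paths from $f'$ to $F_j$ and to $F_k$. Extend the paths that end in $F_i$ to a common point of its boundary arc, and join the three boundary points to a point outside the disk. This draws $K_{3,3}$ so that edges without a common endpoint never meet. No such drawing exists, by the van Kampen–Hanani–Tutte theorem [18].

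**Claim 2.** *For all $f$ and $i$, some face $f'$ satisfies $n(f)\ge n(f')+h_i(f)\mathbf 1$.*

Assume $h_i(f)>0$. Follow a shortest path from $f$ to $F_i$ until it leaves the largest island of type $i$ that contains $f$. The face $f'$ reached has $n_i(f')=n_i(f)-h_i(f)$. By (17), every decrease of $n_i$ also decreases $n_j$ and $n_k$, and these two coordinates never increase.

**Claim 3.** *No face lies in islands of two different types.*

By minimality, each face $f$ lies on a shortest path from a face $f_0$ to some $F_i$, where either $f_0$ is one of $F_1,F_2,F_3$ or the coordinates of $n(f_0)$ sum to $t$. Such a face $f_0$ lies in no island, by definition in the first case and by Claim 2 in the second. From $f$ back to $f_0$, the coordinates $n_j$ and $n_k$ never decrease. An island of type $j$ or $k$ containing $f$ would thus contain $f_0$. So only type $i$ is possible.

Now set
$$m(f)=n(f)-\sum_ih_i(f)(\mathbf 1_i+\mathbf 1_{i+1}).$$
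Claims 2 and 3 give $m\ge0$ and $\sum_im_i\ge t$. The labels of $F_1,F_2,F_3$ are unchanged.

Along an edge, $h_i$ is either constant or changes by the same amount as $n_i$. If $n$ changes by $\mathbf 1_i$, then $m$ changes by $\mathbf 1_i$ or $-\mathbf 1_{i+1}$. If $n$ changes by $\mathbf 1$, Claims 1 and 3 show that exactly one $h_i$ increases, so $m$ changes by $\mathbf 1_{i+2}$. Each unit link therefore changes exactly one coordinate of $m$, by one.

For $t<\ell\le t+\delta_i$, the links bounding $\{m_i\ge\ell\}$ have odd degree exactly at users $j$ and $k$. They contain a path between these users. This gives the $\delta_i$ paths of Lemma 3. Now replace each $m_i$ by $\min\{m_i,t\}$. All labels then lie in $\Lambda$, and they no longer change across these paths.

### C. From Labels to a Drawing

Replace each node by a small disk, or a half-disk for a user. Regard each link across which $m_i$ changes as a piece of curve of color $i$. On the outer side of each user, place the boundary labels required of a drawing. Around every node, the labels now form a closed walk in $\Lambda$.

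To fill in a node, take a label $m$ of least coordinate sum on this walk. Its neighbors are $m+\mathbf 1_a$ and $m+\mathbf 1_b$ for some colors $a,b$. If $a=b$, join the two curve ends. Otherwise, let them cross, which replaces $m$ by $m+\mathbf 1_a+\mathbf 1_b\in\Lambda$. Each step shortens the walk or raises one of its labels, so the process ends. The result is a drawing whose crossings all lie inside nodes.

### D. From a Drawing to an Arrangement

We use a labeled form of the lens removal familiar from medial graphs [4]. Fix two colors $i,j$ and a sign $\epsilon=\pm1$. A *cell* is a component of the complement of the curves of these two colors.

Suppose that a cell avoids the boundary of the disk, has a corner, and has a smaller value of $m_i+\epsilon m_j$ than every cell that shares a side with it. Add $\mathbf 1_i+\epsilon\mathbf 1_j$ to all labels in the cell. This exchanges colors $i$ and $j$ on its sides. At each corner, the cell now has the label of the opposite cell, so the crossing can be smoothed away.

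The coordinates stay between $0$ and $t$, and their sum does not decrease. We obtain a drawing on the same links with fewer crossings. Repeat this operation as long as possible, and delete every closed curve whose interior is empty.

Suppose that a closed curve remains. Choose one that encloses no other, say of color $j$. Its interior is not empty, so a curve of another color $i$ crosses it. Every cell inside it then has a corner. The inner cell with least $m_i$ admits the operation for one of the two signs, which is a contradiction.

Hence there is exactly one curve for each color and level, and every interior cell has a corner. The endpoints of two curves of different colors alternate on the boundary, so the curves cross an odd number of times.

Suppose that the curves bounding $\{m_i\ge\ell\}$ and $\{m_j\ge\ell'\}$ cross at least three times. On the side $m_i<\ell$, some component of their complement then avoids the boundary of the disk. Take $\epsilon=1$ if $m_j<\ell'$ on this component, and $\epsilon=-1$ otherwise. A cell that minimizes $m_i+\epsilon m_j$ in the component admits the operation, which is again a contradiction. The drawing is therefore an arrangement, and Lemma 3 is proved. ∎
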